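# On Minimax Affine Identification: Dual Optimization Without Regularity Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-square minimax affine estimation is studied for the finite-dimensional uncertain-stochastic model of Pankov, Platonov and Siemenikhin. In the singular case their method leaves an auxiliary minimax problem to be solved. That problem is eliminated here in two ways. First, a second dual problem is introduced. Along each of its minimizing sequences the least squares estimates converge to one and the same minimax estimate, with a sharp error bound. Second, a minimax estimate is expressed in closed form through the solutions of a finite chain of dual problems, and a sharp bound on the length of the chain is found. Both estimates are admissible among affine estimates. In purely stochastic models with a known mean and a convex covariance set, they are admissible among all Borel estimates. For such models the first construction is extended to Hilbert spaces under a domination condition, and the second when the observation covariances span a finite-dimensional space.

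## 1 Introduction

The method of dual optimization finds a least favourable moment matrix and then applies the least squares method (LSM) with that matrix [1–3]. It remains in use in distributionally robust estimation [4]. The method is justified under regularity conditions, such as nonsingularity of the least favourable observation covariance. Without them, the LSM estimate need not be minimax.

The main theorem of Pankov, Platonov and Siemenikhin [1, Theorem 3] handles the singular case by adding a correction to the LSM-operator. The correction is itself defined by a minimax problem. Later work [5, 6] uses Tikhonov regularization and reaches a minimax estimate in the limit. Section 7 shows that the limit produced by a norm penalty can be inadmissible, and that with $n$ observations and penalty parameter $\varepsilon$ the error in the operator can be at least of order $\varepsilon^{1/(2^n-1)}$.

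We obtain the following results. The first two hold for every finite-dimensional model of [1] in which some affine estimate has finite guaranteed risk.

- A second dual problem determines an admissible minimax affine estimate as a limit of LSM estimates (Theorem 1).
- A finite chain of dual problems, all with attained maxima, gives such an estimate in closed form. The length of the chain and the dimensions of its problems are bounded in terms of the dimension of the uncertainty set, whatever the number of observations (Theorem 2).
- In the purely stochastic model with a known mean and a convex covariance set, affine admissibility implies admissibility among all Borel estimates (Theorem 3). Minimaxity in this class was known [1, 7].
- Under the conditions of Section 6, the results for purely stochastic models extend to infinite-dimensional signals and observations (Theorem 4).

Several earlier ideas are used. LaMotte [8] characterized admissible linear estimators by stepwise minimization, and limits of locally best linear estimators are known to form a complete class (see [9]). These results describe all admissible estimators; our task is to find the steps, or the sequence, that lead to a minimax one. For a finite uncertainty set, our second dual problem has the form of the relaxed Chebyshev center program of Eldar, Beck and Teboulle [10]. We apply it to the set of minimax operators, for which strict feasibility always fails. The chain is related to facial reduction [11] and to the nucleolus [12]. The proof of Theorem 3 adapts Blyth's argument [13].

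The theorems are proved in the Appendix.

## 2 Model description

We write $A^*$ for the transpose, $A^+$ for the pseudoinverse, $\|U\|$ for the Frobenius norm and $\mathrm{co}$ for the convex hull. Inequalities between symmetric matrices refer to the positive semidefinite order.

The uncertain-stochastic model is

$$x=\Phi_0\theta_0+\Phi\theta_1,\qquad y=\Psi_0\theta_0+\Psi\theta_1. \tag{1}$$

The vector $x\in\mathbf R^m$ is estimated from $y\in\mathbf R^n$. Nothing is known about $\theta_0$. The mean of $\theta_1$ lies in a compact set $\mathcal M$ symmetric about a point $m_0$, and its covariance lies in a compact set $\mathcal R$. Let $\mathcal P$ be the class of all distributions satisfying these conditions. Put

$$\mathcal K=\{(\mu-m_0)(\mu-m_0)^*+R:\ \mu\in\mathcal M,\ R\in\mathcal R\},\qquad \mathcal C=\mathrm{co}[\mathcal K].$$

The set $\mathcal C$ is compact, and $d$ denotes its affine dimension.

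Let $F_0=\Phi_0\Psi_0^+$ and $Q=I-\Psi_0\Psi_0^+$. We assume throughout that

$$F_0\Psi_0=\Phi_0. \tag{2}$$

By [1, Theorem 1], this is necessary and sufficient for some affine estimate to have finite guaranteed risk.

Fix $K^\circ\in\mathcal C$ for which $Q\Psi K^\circ\Psi^*Q$ has the largest rank $r$. We exclude the trivial case $r=0$. Write this matrix as $V\Lambda V^*$, where $V^*V=I_r$ and $\Lambda>0$, and put $T=\Lambda^{-1/2}V^*$. For every $K\in\mathcal C$, the range of $Q\Psi K\Psi^*Q$ lies in that of $V$, since otherwise $(K+K^\circ)/2$ would give a larger rank.

For $U\in\mathbf R^{m\times r}$ define the estimate

$$x_U=\Phi m_0+F_0(y-\Psi m_0)+U\eta,\qquad \eta=T(y-\Psi m_0). \tag{3}$$

If $\theta_1-m_0$ has second moment matrix $K$, the mean-square error of $x_U$ is

$$J(U,K)=\mathrm{tr}\{UA(K)U^*\}-2\,\mathrm{tr}\{B(K)U^*\}+c(K), \tag{4}$$

where, with $\Gamma=\Phi-F_0\Psi$,

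$$A(K)=T\Psi K\Psi^*T^*,\qquad B(K)=\Gamma K\Psi^*T^*,\qquad c(K)=\mathrm{tr}\{\Gamma K\Gamma^*\}.$$

By construction, $A(K^\circ)=I$.

## 3 Problem statement

The risk of an estimate $g(y)$ is $\Im(g,\mathbf P)=\mathbf E_{\mathbf P}\|g(y)-x\|^2$. Let $\mathcal F$ be the class of affine estimates or the class of Borel estimates.

**Definition 1.** An estimate is *minimax in* $\mathcal F$ if it minimizes the guaranteed risk $\sup_{\mathbf P\in\mathcal P}\Im(g,\mathbf P)$ over $\mathcal F$.

**Definition 2.** An estimate $\hat g$ is *admissible in* $\mathcal F$ if every $g\in\mathcal F$ with $\Im(g,\cdot)\le\Im(\hat g,\cdot)$ on $\mathcal P$ equals $\hat g$ almost surely under each $\mathbf P\in\mathcal P$.

For estimates of finite risk, this is equivalent to the usual notion because the loss is strictly convex.

The dual problem of [1] is

$$v=\max_{K\in\mathcal C}\underline J(K),\qquad \underline J(K)=\inf_U J(U,K). \tag{5}$$

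The infimum is attained at the LSM-operator $U(K)=B(K)A(K)^+$.

Let $\overline K$ solve (5). Theorem 3 of [1] states that $v$ is the minimax affine risk. It obtains a minimax operator by adding to the LSM-operator for $\overline K$ a solution of an auxiliary minimax problem with $mn_1$ unknowns, where $n_1=\operatorname{rank}Q-\operatorname{rank}A(\overline K)$.

Applying the same method to the auxiliary problem may give nothing: $\overline K$ is again least favourable, and every correction is a best response to it. Our aim is to determine the whole operator from dual problems.

## 4 Main results

### 4.1 Second dual problem

Let $\lambda(K)$ be the least eigenvalue of $A(K)$, and let $\mathcal C_+=\{K\in\mathcal C:\lambda(K)>0\}$. This set contains $K^\circ$. The *second dual problem* is

$$\hat\rho=\inf_{K\in\mathcal C_+}\rho(K),\qquad \rho(K)=\frac{v-\underline J(K)}{\lambda(K)}. \tag{6}$$

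It uses only the optimal value of (5). Section 5 rewrites it as a convex program.

**Theorem 1.** *For model (1) under condition (2), the following assertions hold.*

1) *Exactly one operator $\hat U$ satisfies*

$$J(\hat U,K)\le v-\hat\rho\,\lambda(K)\quad\text{for all }K\in\mathcal C. \tag{7}$$

*The estimate $x_{\hat U}$ is minimax and admissible among affine estimates.*

2) *For every $K\in\mathcal C_+$,*

$$\|U(K)-\hat U\|^2\le\rho(K)-\hat\rho. \tag{8}$$

*Hence $U(K_k)\to\hat U$ along every minimizing sequence of (6).*

3) *Every operator $U$ with $\sup_{K\in\mathcal C}J(U,K)=v$ satisfies $\|U-\hat U\|^2\le\hat\rho$.*

If $A(\overline K)>0$, then $\hat\rho=\rho(\overline K)=0$ and $\hat U=U(\overline K)$, which is the regular case. In general the infimum in (6) need not be attained, and (8) can hold with equality (Example 2).

### 4.2 Finite chain of dual problems

We now avoid the passage to the limit. For a triple $(a,b,e)$ with $a\ge0$, put

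$$\psi(a,b,e)=\inf_H\big[\mathrm{tr}\{HaH^*\}-2\,\mathrm{tr}\{bH^*\}+e\big].$$

This concave function equals $e-\mathrm{tr}\{ba^+b^*\}$ if $ba^+a=b$, and $-\infty$ otherwise.

Start with $j=0$, $U_0=O$, $P_0=I$ and $\beta_0\equiv0$, and proceed as follows.

1) Let $\tau_0\equiv1$, and let $\tau_j(K)=\mathrm{tr}\{P_jA(K)P_j\}$ if $j\ge1$. Form the triples

$$N_j(K)=\big(P_jA(K)P_j,\ [B(K)-U_jA(K)]P_j,\ J(U_j,K)-\beta_j(K)\big).$$

Let $\mathcal D_j$ be the closure of $\{N_j(K)/\tau_j(K):K\in\mathcal C,\ \tau_j(K)>0\}$.

2) Take any solution $(A_j,B_j,c_j)$ of the problem

$$w_j=\max_{\mathcal D_j}\psi. \tag{9}$$

3) Put

$$U_{j+1}=U_j+B_jA_j^+,\qquad P_{j+1}=P_j-A_jA_j^+,\qquad \beta_{j+1}=\beta_j+w_j\tau_j.$$

4) If $P_{j+1}=O$, put $s=j$ and stop. Otherwise repeat with $j+1$ in place of $j$.

For $j=0$, problem (9) is (5), so $w_0=v$ and $A_0=A(\overline K)$ for a dual solution $\overline K$. Let $r_1=r-\operatorname{rank}A_0$. Note that $r_1\le n_1$.

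**Theorem 2.** *For model (1) under condition (2), the following assertions hold for any choice of solutions in (9).*

1) *Every set $\mathcal D_j$ is nonempty and convex, and every maximum in (9) is finite and attained. Moreover, $w_j\le0$ for $j\ge1$.*

2) *The procedure stops with*

$$s\le\min(d,r_1), \tag{10}$$

*and $\dim\mathcal D_j\le d-j$ for $0\le j\le s$.*

3) *The operator*

$$\check U=\sum_{j=0}^{s}B_jA_j^+ \tag{11}$$

*is the only one that satisfies*

$$J(\check U,K)\le v+\sum_{j=1}^{s}w_j\tau_j(K)\quad\text{for all }K\in\mathcal C.$$

*The estimate $x_{\check U}$ is minimax and admissible among affine estimates.*

The first term of (11) is the LSM-operator $U(\overline K)$. The remaining terms replace the auxiliary minimax problem of [1]. Example 3 shows that (10) is attained for every common value of $d$ and $r_1$.

If $\mathcal K$ is finite, then (9) reduces to maximizing $\psi$ over convex combinations of the triples $N_j(K)/\tau_j(K)$ with $K\in\mathcal K$ and $\tau_j(K)>0$. Indeed, the proof shows that the other elements of $\mathcal K$ contribute only nonpositive constants.

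When the minimax operator is not unique, $\hat U$ and $\check U$ may differ and may depend on $K^\circ$.

### 4.3 Admissibility in purely stochastic models

Suppose that $\theta_0$ is absent, that $\theta_1=\mathrm{col}[x,y]$ has a known mean, and that $\mathcal R$ is convex. Then $\mathcal C=\mathcal R$.

**Theorem 3.** *In this model, an estimate $x_U$ that is admissible among affine estimates is admissible among all Borel estimates. The estimates $x_{\hat U}$ and $x_{\check U}$ are both minimax and admissible among all Borel estimates.*

Thus no nonlinear estimate can improve on either of them under one distribution of $\mathcal P$ without being worse under another.

## 5 Numerical form of the second dual problem

The maps $A$, $B$, $c$ are linear. For $\gamma\ge v$, consider the convex program

$$\begin{gathered}\text{minimize}\quad \gamma t-c(X)+\mathrm{tr}\{W\}\\ \text{subject to}\quad t\ge0,\quad X\in t\,\mathcal C,\quad A(X)\ge I,\quad \begin{pmatrix}W&B(X)\\B(X)^*&A(X)\end{pmatrix}\ge0.\end{gathered} \tag{12}$$

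With $K=X/t$, minimization over $W$ and then over $t$ leaves

$$\rho_\gamma(K)=\frac{\gamma-\underline J(K)}{\lambda(K)}.$$

So (12) is equivalent to (6) when $\gamma=v$. The next result covers the case where only an upper bound for $v$ is available.

**Corollary 1.** *Under the conditions of Theorem 1, let $\gamma>v$. Then $\rho_\gamma$ attains its minimum $\hat\rho_\gamma$ at some $K_\gamma\in\mathcal C_+$. The estimate given by $U(K_\gamma)$ is admissible among affine estimates and has guaranteed risk at most $\gamma$. Furthermore,*

$$\|U(K_\gamma)-\hat U\|^2\le\hat\rho_\gamma-\hat\rho\longrightarrow0\quad\text{as }\gamma\downarrow v.$$

No rate in terms of $\gamma-v$ is claimed. Theorem 2, for its part, presupposes exact solutions of (9).

## 6 Identification of the infinite-dimensional stochastic model

Let $x$ and $y$ be centered random elements of real separable Hilbert spaces $H_x$ and $H_y$. Let $\mathcal R$ be a convex set of covariance operators of the pair $(x,y)$, with uniformly bounded traces. The class $\mathcal P$ consists of all centered distributions with covariance in $\mathcal R$. Write $R_y$ for the covariance of $y$, and assume that it is nonzero for some $R\in\mathcal R$.

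The *domination condition* requires that, for some $R^\circ\in\mathcal R$,

$$R_y\le\kappa(R)R_y^\circ\quad\text{with }\kappa(R)<\infty,\quad\text{for every }R\in\mathcal R. \tag{13}$$

The constants $\kappa(R)$ need not be bounded.

Let $\sigma_i^2>0$ be the nonzero eigenvalues of $R_y^\circ$, with orthonormal eigenvectors $e_i$. Put $\eta_i=\langle y,e_i\rangle/\sigma_i$. For a Hilbert–Schmidt operator $U$ with columns $u_i\in H_x$, define

$$x_U=U\eta=\sum_i\eta_iu_i.$$

By (13), the matrix $A(R)=(\mathbf E\,\eta_i\eta_k)$ is a bounded operator. Hence the series converges in mean square under every $\mathbf P\in\mathcal P$. It converges almost surely along a subsequence of partial sums that depends only on $U$, so it defines a single Borel estimate. This estimate need not be continuous in $y$.

The functional $U\mapsto\mathbf E\langle U\eta,x\rangle$ is bounded. Therefore (4) holds with $\mathcal C=\mathcal R$, a Hilbert–Schmidt operator $B(R)$, and $c(R)=\mathrm{tr}\{R_x\}$. Put $v=\sup_{\mathcal R}\underline J$, and let $\lambda(R)$ be the bottom of the spectrum of $A(R)$.

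**Theorem 4.** 1) *Under (13), the minimax risk over all Borel estimates equals $v$. The assertions of Theorem 1 hold, with minimaxity and admissibility among all Borel estimates.*

2) *Suppose that the operators $R_y$, $R\in\mathcal R$, span a space of finite dimension $h$. Then (13) holds. Run the chain of Section 4.2 with the following conventions:*

- *the trace in the definition of $\tau_j$ is replaced by $a\mapsto\sum_i2^{-i}a_{ii}$;*
- *$A_jA_j^+$ is the orthogonal projector onto the closure of the range of $A_j$;*
- *$B_jA_j^+$ is the least-norm solution of $HA_j=B_j$, which exists.*

*Then $s\le h$, and assertions 1 and 3 of Theorem 2 hold, with minimaxity and admissibility among all Borel estimates.*

Part 2 always applies when there are finitely many observations. In the setting of [1, Theorem 6], it gives the duality relation and a minimax linear estimate without the assumptions made there of a compact signal operator, a closed covariance set and a regular dual solution.

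## 7 Examples

All three examples are centered, purely stochastic models with scalar $x$. The variables $\omega_1,\omega_2$ are uncorrelated and have unit variance; they serve only to specify covariances. By Tikhonov regularization we mean minimization of the guaranteed risk of $Fy$ plus $\varepsilon\|F\|^2$.

**Example 1 (inadmissibility of the earlier estimates).** Let $y$ be scalar, with $R_x=1$ and $R_y=R_{xy}=t\in[0,1]$. Take $t=1$ for $K^\circ$. Then

$$J(U,t)=1-t+t(U-1)^2.$$

Here $v=1$, the dual solution is $t=0$, and the minimax operators fill $[0,2]$. The LSM-operator of [1] and all Tikhonov approximations equal $0$, with risk $1$ for every $t$. Our constructions give $\hat U=\check U=1$, with risk $1-t$.

**Example 2 (equality in (8)).** Let $\mathcal R$ be the convex hull of the covariances $R_t$ of

$$y=t\omega_1,\qquad x=(1+t)y+\sqrt{1-t^4}\,\omega_2,\qquad 0\le t\le1,$$

and take $K^\circ=R_1$. Then

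$$J(U,R_t)=1+t^2\big[(U-1)^2-2t(U-1)\big].$$

So $v=1$, and $U=1$ is the only minimax operator. For $t>0$ we have $U(R_t)=1+t$ and $\rho(R_t)=t^2$. Thus $\hat\rho=0$, and (8) is an equality at every such $R_t$.

Every covariance in $\mathcal R$ with $R_y>0$ has an LSM-operator greater than $1$. Consequently, neither the limit in Theorem 1 nor the closure in the definition of $\mathcal D_j$ can be omitted.

**Example 3 (sharpness of (10)).** Let $e_1,\dots,e_n$ be the standard basis of $\mathbf R^n$. Let $\mathcal R$ be the convex hull of the covariances of the following $n$ pairs:

$$(x,y)=(\omega_1+\omega_2,\ \omega_1e_1),\qquad (x,y)=(\omega_1,\ \omega_1e_i+\omega_2e_{i-1}),\quad i=2,\dots,n.$$

Write $F=(1-u_1,\dots,1-u_n)$ and $u_0=0$. The corresponding risks of $Fy$ are

$$J_i=u_i^2+(1-u_{i-1})^2,\qquad i=1,\dots,n.$$

Since $J_1\ge1$, we have $v=1$. The inequalities $J_i\le1$ force $u_1=0$, then $u_2=0$, and so on. Thus $u=0$ is the only minimax point.

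Suppose that $u=0$ minimizes $\sum_i\pi_iJ_i$, with $\pi_i\ge0$, on the subspace $u_1=\dots=u_j=0$. For $j<l<n$, the derivative in $u_l$ at zero is $-2\pi_{l+1}$, and it must vanish. On this subspace the sum is therefore a constant plus $\pi_{j+1}u_{j+1}^2$.

It follows that any scheme of successive least squares minimizations with covariances from $\mathcal R$ that reaches the minimax point fixes at most one coordinate at each step. In particular, $s=d=r_1=n-1$.

Now let $u^\varepsilon$ be the Tikhonov solution, where $0<\varepsilon\le2$. Put $\sigma=(\varepsilon/2)^{1/(2^n-1)}$. At the point $u_i=\sigma^{2^{n-i}}$ we have

$$J_1=1+\varepsilon\sigma/2,\qquad J_i\le1\ \ (i\ge2),\qquad \|F\|^2\le n-\sigma.$$

At any point, the penalized criterion is at least $1+\varepsilon(n-2\sum_iu_i)$. Comparing the two values gives

$$\sum_i|u_i^\varepsilon|\ge\tfrac14(\varepsilon/2)^{1/(2^n-1)}.$$

For $n=10$, a total coefficient error of at most $0.01$ requires $\varepsilon<10^{-1400}$, although the excess guaranteed risk is at most $n\varepsilon$. The chain gives the exact operator after ten dual problems.

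## Appendix

Lemmas 1–3 are stated so as to cover Section 6 as well. Let $\mathcal U$ be the Hilbert space of the operators $U$. We use the following properties:

- $\mathcal C$ is convex, and $A$, $B$, $c$ are affine on it;
- $J\ge0$, and each $A(K)$ is bounded and positive semidefinite;
- $A(K^\circ)=I$ and $\sup_{\mathcal C}c<\infty$.

Call $U$ *rigid* if $J(U',\cdot)\le J(U,\cdot)$ on $\mathcal C$ implies $U'=U$. An operator that is the only solution of a system $J(U,K)\le\beta(K)$, $K\in\mathcal C$, is rigid, whatever the function $\beta$.

The first lemma is a standard form of the minimax theorem [14].

**Lemma 1.** *Let a real function $f(U,K)$ be continuous and convex in $U$ on a Hilbert space, and concave in $K$ on a convex set. Suppose that $f(\cdot,K)$ has bounded sublevel sets for some $K$. If $\inf_Uf(U,K)\le\alpha$ for all $K$, then some $U$ satisfies $f(U,K)\le\alpha$ for all $K$.*

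*Proof.* The sets $\{U:f(U,K)\le\alpha+\varepsilon\}$, $\varepsilon>0$, are weakly closed, and some are weakly compact. If their intersection is empty, there are $K_1,\dots,K_N$ and $\varepsilon>0$ with $\max_if(U,K_i)>\alpha+\varepsilon$ for all $U$.

The convex set of $z\in\mathbf R^N$ that dominate some vector $(f(U,K_i))_i$ is then disjoint from the orthant $\{z:z_i<\alpha+\varepsilon\text{ for all }i\}$. Separation gives a probability vector $\pi$ with $\sum_i\pi_if(U,K_i)\ge\alpha+\varepsilon$ for all $U$. By concavity, the hypothesis fails at $\sum_i\pi_iK_i$. ∎

**Lemma 2.** *Let $\beta$ be affine, with $\beta\ge\underline J$ on $\mathcal C$. Put $\rho_\beta=(\beta-\underline J)/\lambda$ on $\mathcal C_+$, and $\hat\rho_\beta=\inf\rho_\beta$. Exactly one $U_\beta$ satisfies $J(U_\beta,\cdot)\le\beta-\hat\rho_\beta\lambda$ on $\mathcal C$. Moreover,*

$$\|U(K)-U_\beta\|^2\le\rho_\beta(K)-\hat\rho_\beta,\qquad K\in\mathcal C_+. \tag{14}$$

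*Proof.* We have $0\le\hat\rho_\beta\le\rho_\beta(K^\circ)<\infty$. The function $\lambda$ is an infimum of affine functions, so

$$f(U,K)=J(U,K)-\beta(K)+\hat\rho_\beta\lambda(K)$$

is concave in $K$. Its infimum over $U$ is nonpositive. On $\mathcal C_+$ this follows from the definition of $\hat\rho_\beta$, and elsewhere from $\lambda=0$ and $\underline J\le\beta$. Since $A(K^\circ)=I$, Lemma 1 provides $U_\beta$.

For $K\in\mathcal C_+$ and any $U$, completing the square gives

$$\lambda(K)\|U-U(K)\|^2\le J(U,K)-\underline J(K). \tag{15}$$

For $U=U_\beta$, the right side is at most $\lambda(K)(\rho_\beta(K)-\hat\rho_\beta)$. This proves (14). Every solution is thus the limit of $U(K_k)$ along a fixed minimizing sequence, which proves uniqueness. ∎

For an orthogonal projector $P$, let $\mathcal U(P)=\{H\in\mathcal U:HP=H\}$. We identify a triple $Z=(a,b,e)$, where $a=PaP\ge0$ and $b=bP$, with the function

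$$Z[H]=\mathrm{tr}\{HaH^*\}-2\,\mathrm{tr}\{bH^*\}+e,\qquad H\in\mathcal U(P).$$

Its infimum is $\psi(Z)$.

**Lemma 3.** *Let $\mathcal D$ be a norm-closed convex set of such triples. Suppose that their first components form a bounded subset of a finite-dimensional space and include a positive multiple of $P$. Suppose also that $\sup_{\mathcal D}Z[H]<\infty$ for some $H$. Then $w=\sup_{\mathcal D}\psi$ is finite and attained, and some $\hat H$ satisfies $Z[\hat H]\le w$ for all $Z\in\mathcal D$.*

*Proof.* The triple whose first component is a positive multiple of $P$ gives $w>-\infty$, and the last hypothesis gives $w<\infty$. Lemma 1 provides $\hat H$.

Take $Z_k=(a_k,b_k,e_k)\in\mathcal D$ with $\psi(Z_k)\to w$, and write

$$Z_k[\hat H+G]=Z_k[\hat H]+2\,\mathrm{tr}\{g_kG^*\}+\mathrm{tr}\{Ga_kG^*\},\qquad g_k=\hat Ha_k-b_k.$$

Choose $M>0$ with $a_k\le MI$ for all $k$. Substituting $G=-g_k/M$ gives

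$$\psi(Z_k)+\|g_k\|^2/M\le Z_k[\hat H]\le w.$$

Hence $g_k\to0$ and $Z_k[\hat H]\to w$. Along a subsequence, $a_k\to a\ge0$. The triples then converge to some $Z\in\mathcal D$ with $Z[\hat H+G]=w+\mathrm{tr}\{GaG^*\}$, and $\psi(Z)=w$. ∎

The next lemma contains the reduction to linear estimates used in [1, Theorem 2].

**Lemma 4.** *In model (1), if $J(U,\cdot)\le v$ on $\mathcal C$, then $x_U$ is minimax among affine estimates. The estimate $x_U$ is admissible among affine estimates if and only if $U$ is rigid.*

*Proof.* An affine estimate with matrix $F$ and finite guaranteed risk must satisfy $F\Psi_0=\Phi_0$, because $\theta_0$ is unrestricted. Hence $F=F_0+FQ$. Under every $\mathbf P\in\mathcal P$, the vector $Q(y-\Psi m_0)$ lies almost surely in the range of $V$, and so equals $V\Lambda^{1/2}\eta$. The estimate is therefore almost surely $x_{U'}+f$, for a fixed operator $U'$ and a fixed vector $f$.

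The reflection $\theta_1\mapsto2m_0-\theta_1$ preserves $\mathcal P$ and $K$. The average of the risks of $x_{U'}+f$ under a distribution and its reflection is $J(U',K)+\|f\|^2$. The guaranteed risk is thus at least $\sup_{\mathcal C}J(U',\cdot)\ge v$, which proves the first claim.

If $x_{U'}+f$ is nowhere worse than $x_U$, then $J(U',\cdot)+\|f\|^2\le J(U,\cdot)$ on $\mathcal K$, and hence on $\mathcal C$. For rigid $U$ this gives $U'=U$ and $f=0$.

Conversely, let $x_U$ be admissible and $J(U',\cdot)\le J(U,\cdot)$. Then $x_{U'}=x_U$ almost surely under every $\mathbf P$. So $\mathrm{tr}\{(U'-U)A(K)(U'-U)^*\}$ vanishes on $\mathcal K$, and hence at $K^\circ$. This gives $U'=U$. ∎

**Proof of Theorem 1.** Lemma 2 with $\beta\equiv v$ gives (7), uniqueness and (8). In particular $\hat U$ is rigid, and Lemma 4 applies. If $J(U,\cdot)\le v$, then (15) gives $\|U-U(K)\|^2\le\rho(K)$. Passing to the limit along a minimizing sequence proves assertion 3. ∎

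**Proof of Theorem 2.** Put

$$L_j=U_j+\mathcal U(P_j),\qquad S_j=\{U:J(U,K)\le\beta_j(K)\text{ for all }K\in\mathcal C\}.$$

Expanding (4) shows that

$$N_j(K)[H]=J(U_j+H,K)-\beta_j(K),\qquad H\in\mathcal U(P_j). \tag{16}$$

Both $N_j$ and $\tau_j$ are affine in $K$. Linear-fractional maps preserve convexity, so $\mathcal D_j$ is convex. As long as $P_j\ne O$, it contains the triple coming from $K^\circ$, whose first component is a positive multiple of $P_j$. The first components in $\mathcal D_j$ are bounded: for $j=0$ because $A(\mathcal C)$ is bounded, and for $j\ge1$ because they are positive semidefinite with unit trace.

*Induction.* We show that each step is well defined and that

$$\varnothing\ne S_{j+1}\subset L_{j+1}. \tag{17}$$

We first check that Lemma 3 applies to $\mathcal D_j$ and that

$$S_{j+1}=U_j+\{H\in\mathcal U(P_j):Z[H]\le w_j\text{ for all }Z\in\mathcal D_j\}. \tag{18}$$

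Let $j=0$. Lemma 1 gives an operator $U$ with $J(U,\cdot)\le v$, and hence $Z[U]\le v$ on $\mathcal D_0$. So Lemma 3 applies, $w_0=v$, and (18) follows from (16).

Let $j\ge1$, and assume $\varnothing\ne S_j\subset L_j$. For $U\in S_j$, (16) gives $Z[U-U_j]\le0$ on $\mathcal D_j$. So Lemma 3 applies and $w_j\le0$. It follows that $S_{j+1}\subset S_j\subset L_j$.

If $\tau_j(K)=0$, then $P_jA(K)P_j=O$. The function $J(\cdot,K)$ is then affine and nonnegative on $L_j$, and therefore constant there. As $S_j$ is nonempty, this constant is at most $\beta_j(K)=\beta_{j+1}(K)$. Such $K$ impose no restriction on $L_j$. The remaining $K$ give (18), by (16).

In both cases, Lemma 3 shows that (9) has a solution $Z_j=(A_j,B_j,c_j)$ and that the set (18) is nonempty. Every $H$ in (18) satisfies $Z_j[H]\le w_j=\psi(Z_j)$. It therefore minimizes $Z_j$, that is, $HA_j=B_j$.

The range of $A_j$ lies in that of $P_j$, so $P_{j+1}$ is an orthogonal projector. The solutions of $HA_j=B_j$ in $\mathcal U(P_j)$ form the set $B_jA_j^++\mathcal U(P_{j+1})$. This proves (17) and assertion 1.

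*Length of the chain.* For $j\ge1$ we have $\mathrm{tr}\{A_j\}=1$, so the rank of $P_j$ drops at every such step. Since $\operatorname{rank}P_1=r_1$, we get $s\le r_1$.

Let $\mathcal W_j$ be the linear span of $N_j(\mathcal C)$. The function $J(\cdot,\overline K)$ equals $v$ on $L_1$, so the affine map $N_1$ vanishes at $\overline K$. Hence $\dim\mathcal W_1\le d$.

For $j\ge1$, consider the linear map that sends $Z=(a,b,e)\in\mathcal W_j$ to the function

$$H\longmapsto Z[B_jA_j^++H]-w_j\,\mathrm{tr}\{a\},\qquad H\in\mathcal U(P_{j+1}).$$

It sends $N_j(K)$ to $N_{j+1}(K)$, and it sends the nonzero element $Z_j$ to zero. Thus $\dim\mathcal W_j\le d+1-j$.

The nonempty set $\mathcal D_j$ lies in the hyperplane $\mathrm{tr}\{a\}=1$ of $\mathcal W_j$. Therefore $0\le\dim\mathcal D_j\le d-j$, and $s\le d$. For $j=0$, the bound on the dimension holds because $\mathcal D_0$ is a linear image of $\mathcal C$. This proves assertion 2.

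*The resulting estimate.* At termination, $L_{s+1}=\{\check U\}$. By (17), $S_{s+1}=\{\check U\}$, so $\check U$ is rigid. Since $\beta_{s+1}\le v$, Lemma 4 completes the proof. ∎

**Proof of Theorem 3.** We may take the mean to be zero, so that $x_U=U\eta$.

*Minimaxity.* Under the Gaussian distribution with covariance $R\in\mathcal C_+$, the estimate $U(R)\eta$ is the conditional mean of $x$. Every Borel estimate thus has guaranteed risk at least $\sup_{\mathcal C_+}\underline J$. This supremum equals $v$, because for $0<t\le1$ the covariance $(1-t)R+tK^\circ$ lies in $\mathcal C_+$ and

$$\underline J((1-t)R+tK^\circ)\ge(1-t)\underline J(R).$$

Hence $x_U$ is minimax among Borel estimates whenever $J(U,\cdot)\le v$.

*Admissibility.* By Lemma 4, it suffices to consider a rigid $U$. Apply Lemma 2 with $\beta=J(U,\cdot)$. Rigidity gives $U_\beta=U$, and evaluation at $K^\circ$ then gives $\hat\rho_\beta=0$. So there are $R^k\in\mathcal C_+$ and $\varepsilon_k\to0$ such that, with $\lambda_k=\lambda(R^k)$,

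$$J(U,R^k)=\underline J(R^k)+\lambda_k\varepsilon_k,\qquad \|U(R^k)-U\|^2\le\varepsilon_k. \tag{19}$$

Write $R^\circ=K^\circ$. We have $R_y^k\ge\lambda_kR_y^\circ$. The traces are bounded, so the numbers $\lambda_k$ are bounded.

Let a Borel estimate $g$ be nowhere worse than $x_U$. Fix a distribution in $\mathcal P$, with covariance $R'$ and with marginal $\nu$ for $y$. Choose $\kappa$ so large that $R'_y\le\kappa R_y^\circ$ and $p_k=\lambda_k/\kappa\le1/2$ for all $k$. Then $R_y^k-p_kR_y'\ge0$. Let $y$ have the distribution

$$p_k\,\nu+(1-p_k)\,\mathcal N\Big(0,\ \frac{R_y^k-p_kR_y'}{1-p_k}\Big),$$

whose covariance is $R_y^k$.

Let $\zeta$ be independent of $y$ and distributed as the residual $x-U(R^k)\eta$ under $\mathcal N(0,R^k)$. Put $x=U(R^k)\eta+\zeta$. This pair $(x,y)$ is centered and has covariance $R^k$, so its distribution $\mathbf P_k$ belongs to $\mathcal P$. Since $\zeta$ is centered and $\mathbf E\|\zeta\|^2=\underline J(R^k)$,

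$$\underline J(R^k)+p_k\,\mathbf E_\nu\|g(y)-U(R^k)\eta\|^2\le\Im(g,\mathbf P_k)\le J(U,R^k).$$

Together with (19) and $A(R')\le\kappa I$, this yields

$$\mathbf E_\nu\|g(y)-U(R^k)\eta\|^2\le\kappa\varepsilon_k,\qquad \mathbf E_\nu\|U(R^k)\eta-U\eta\|^2\le\kappa\varepsilon_k.$$

Letting $k\to\infty$, we obtain $g(y)=U\eta$ almost surely under $\nu$. ∎

**Proof of Corollary 1.** The function $\underline J$ is upper semicontinuous and $\lambda$ is continuous, so $\rho_\gamma$ is lower semicontinuous on $\mathcal C_+$. Since $\rho_\gamma\ge(\gamma-v)/\lambda$, its sublevel sets are compact, and the minimum is attained.

By (14), $U(K_\gamma)$ is the operator $U_\beta$ of Lemma 2 for $\beta\equiv\gamma$. It is therefore rigid and has guaranteed risk at most $\gamma$. The distance bound follows from (8) and $\rho\le\rho_\gamma$. Finally, $\limsup_{\gamma\downarrow v}\hat\rho_\gamma\le\rho(K)$ for every $K\in\mathcal C_+$, so $\hat\rho_\gamma\to\hat\rho$. ∎

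**Proof of Theorem 4.** 1) The model has the properties listed at the start of the Appendix, with $K^\circ=R^\circ$. Lemma 2 and (15) give a rigid $\hat U$ and all the inequalities of Theorem 1. For a rigid operator with $J(U,\cdot)\le v$, the proof of Theorem 3 uses only Lemma 2, condition (13), the bound on the traces, and Gaussian distributions with trace-class covariance. It therefore applies without change.

2) Choose $R^\circ$ so that $R_y^\circ$ is a relative interior point of $\{R_y:R\in\mathcal R\}$. For each $R$ we can write $R_y^\circ=tR_y+(1-t)R'_y$ with $0<t\le1$ and $R'\in\mathcal R$. This gives (13).

The map $R_y\mapsto A(R)$ is linear on a finite-dimensional space, so the operators $A(R)$ are uniformly bounded. Let $\mathcal V_j$ be the span of the operators $P_jA(R)P_j$; its dimension is at most $h$. The weighted trace is positive on every nonzero positive semidefinite operator. Hence the positive semidefinite elements of $\mathcal V_j$ with weighted trace one form a compact set. Lemma 3 and the induction in the proof of Theorem 2 therefore apply. In particular, each equation $HA_j=B_j$ has a solution.

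For $j\ge1$, the map $a\mapsto P_{j+1}aP_{j+1}$ sends $\mathcal V_j$ onto $\mathcal V_{j+1}$ and annihilates $A_j\ne O$. Thus $\dim\mathcal V_j\le h+1-j$. Since $P_j\in\mathcal V_j$, the chain stops with $s\le h$.

By (17), the resulting operator is the only element of $S_{s+1}$. It is therefore rigid and satisfies $J(\check U,\cdot)\le v$. The proof of Theorem 3 gives its minimaxity and admissibility among Borel estimates. ∎

## References

[1] A.R. Pankov, E.N. Platonov, and K.V. Siemenikhin, "On minimax identification: method of dual optimization", *Proc. 39th IEEE Conference on Decision and Control*, 2000.

[2] S. Verdú and H.V. Poor, "On minimax robustness: a general approach and applications", *IEEE Trans. Inform. Theory*, vol. 30, pp. 328–340, 1984.

[3] V.N. Solov'ev, "Dual extremal problems and their applications to minimax estimation problems", *Russian Math. Surveys*, vol. 52, pp. 685–720, 1997.

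[4] V.A. Nguyen, S. Shafieezadeh-Abadeh, D. Kuhn, and P. Mohajerin Esfahani, "Bridging Bayesian and minimax mean square error estimation via Wasserstein distributionally robust optimization", arXiv:1911.03539.

[5] A.R. Pankov and K.V. Siemenikhin, "Minimax estimation in singular uncertain stochastic models", *Automation and Remote Control*, vol. 63, pp. 1410–1425, 2002.

[6] A.R. Pankov and K.V. Siemenikhin, "Minimax estimation for singular linear multivariate models with mixed uncertainty", *J. Multivariate Analysis*, vol. 98, pp. 145–176, 2007.

[7] K.V. Semenikhin, "The optimality of linear estimation algorithms in minimax identification", *Automation and Remote Control*, vol. 65, pp. 493–503, 2004.

[8] L.R. LaMotte, "Admissibility in linear estimation", *Ann. Statist.*, vol. 10, pp. 245–255, 1982.

[9] C. Stępniak, "A sufficient condition for admissibility in linear estimation", *Aplikace Matematiky*, vol. 33, pp. 291–295, 1988.

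[10] Y.C. Eldar, A. Beck, and M. Teboulle, "A minimax Chebyshev estimator for bounded error estimation", *IEEE Trans. Signal Processing*, vol. 56, pp. 1388–1397, 2008.

[11] J.M. Borwein and H. Wolkowicz, "Regularizing the abstract convex program", *J. Math. Anal. Appl.*, vol. 83, pp. 495–530, 1981.

[12] D. Schmeidler, "The nucleolus of a characteristic function game", *SIAM J. Appl. Math.*, vol. 17, pp. 1163–1170, 1969.

[13] C.R. Blyth, "On minimax statistical decision procedures and their admissibility", *Ann. Math. Statist.*, vol. 22, pp. 22–42, 1951.

[14] K. Fan, "Minimax theorems", *Proc. Nat. Acad. Sci. USA*, vol. 39, pp. 42–47, 1953.
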